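# Latency-Aware Contextual Bandits with Adversarial Arrivals: The Minimax Regret Is $T\exp(-\Theta(\sqrt{\log T\log\log T}))$

Claude

*Autonomous unpublished manuscript*

## Abstract

In a latency-aware contextual bandit, each action occupies the learner for some time, and decision sets that arrive meanwhile are missed. Regret $\tilde O(\sqrt T)$ is attainable when the decision sets are IID. In the absence of latency, the same rate holds for arbitrary contexts. We determine what happens when latency and arbitrary arrivals are combined. Against the best policy in a finite class, each running on its own schedule, the minimax regret is
$$T\exp\Big(-\Theta\big(\sqrt{\log T\,\log\log T}\big)\Big)$$
whenever the largest latency $L$, in clock ticks, lies between $\sqrt{\log T}$ and $\exp((\log T)^{1/3})$. The average regret thus decays faster than every negative power of $\log T$ and more slowly than every negative power of $T$. The upper bound allows an unknown reward function from a general regressor class. The lower bound holds with known rewards, one arm per decision set, and two threshold policies.

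## 1 Introduction

Contextual bandit algorithms based on regression need no model of how contexts arrive. If the mean reward belongs to a known class of low complexity, their $\tilde O(\sqrt T)$ guarantees hold for every sequence of contexts (Abbasi-Yadkori et al., 2011; Russo & Van Roy, 2013). Wei, Tewari and Cianfrocco (2024) added action latencies to this model, motivated by data collection in cryo-electron microscopy. Their COAF algorithm matches the standard rates, provided that the decision sets are IID. The restriction matters in applications, since specimens and instruments drift during a session and demand changes during a day. It is natural to ask whether it can be removed, as it can without latency.

Latency creates a new obstacle. A learner sees only the decision sets that arrive while it is free. To know what another policy would be doing, it must be free whenever that policy is, which forces it to turn down work. We determine the cost of this conflict. Our contributions are as follows.

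- We prove a regret lower bound of $T\exp(-C\sqrt{\log T\log\log T})$ for $L\ge\sqrt{\log T}$, and of $T^{1-O(1/L)}$ for large fixed $L$. In particular, no algorithm has regret $f(L)\,T^{1-\alpha}$ for any function $f$ and any constant $\alpha>0$. The proof shows that the problem can simulate a slower copy of itself.
- We give an algorithm with regret $T\exp(-c\sqrt{\log T\log\log T})$, which matches the lower bound up to the constant in the exponent. Learning the reward function and choosing among policies add only lower-order terms.

## 2 Related Works

Learning to maximize reward per unit time has been studied under stochastic arrivals by György et al. (2007), Cayci et al. (2020), Neely (2021), Boursier et al. (2021) and Wei et al. (2024). For adversarial repeated games with variable stage durations, Mannor & Shimkin (2008) showed that the best reward rate in hindsight is generally unattainable. Their opponent moves once per stage, while our arrivals are indexed by the clock. Bandits with delayed feedback (Zimmert & Seldin, 2020) differ from our problem because a delay does not prevent the learner from acting. Our benchmark is a form of policy regret (Arora et al., 2012).

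The closest work is that of Feige, Koren and Tennenholtz (2017) on competing with stateful policies under bandit feedback. For $k$ policies with $S$ states, they prove regret $O(\sqrt{kS}\,T\log\log T/\log^{1/4}T)$. They also prove a lower bound of $\Omega(T/\log^{3/2}T)$. The remaining busy time of a policy is a state of this kind, so their method is the natural starting point here, but it saves only a power of $\log T$. Their lower bound does not apply, because our learner can observe every decision set by staying idle.

We borrow several ideas. The lower bound uses dyadic noise, as in Dekel et al. (2014), Feige et al. (2017) and the private counter of Dwork et al. (2010). The algorithm picks a time scale at random, as in Feige et al. (2017). It pays for occasional observations, as in label-efficient prediction (Cesa-Bianchi et al., 2005), and its analysis uses the logarithmic potential of multiplicative weights (Littlestone & Warmuth, 1994). Unknown rewards are handled in the "knows what it knows" manner of Li et al. (2008).

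## 3 Problem Settings

### 3.1 Latency-Aware Bandits with Adversarial Arrivals

Before play begins, the environment fixes an *offer* $o_t=(\mathbb X_t,\mathbb A_t,l_t)$ for each tick $t=1,\dots,T$. Here $\mathbb X_t=\{x_{t,i}\}$ lists the features of finitely many arms, $\mathbb A_t$ is a family of subsets of these arms, and $l_t$ gives each subset a positive integer latency. The learner is free at tick 1. Whenever it is free at a tick $t\le T$:

- It sees $o_t$ and chooses $A\in\mathbb A_t$.
- It receives and observes $y_{t,i}=\psi_*(x_{t,i})+\epsilon_{t,i}$ for each $i\in A$.
- It is next free at tick $t+l_t(A)$, and it does not see the offers in between.

**Assumption 1 (Boundedness).** Every offer can be declined in one tick, that is, $\emptyset\in\mathbb A_t$ and $l_t(\emptyset)=1$. Every action satisfies $|A|\le l_t(A)\le L$.

**Assumption 2 (Realizability).** The function $\psi_*$ belongs to a known class $\mathcal F$ of $[0,1]$-valued functions. The noise has mean zero and is conditionally 1-subgaussian.

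A *policy* maps offers to actions. Let $V_T(\pi)$ be the total mean reward of the policy $\pi$ when it is run from tick 1. For a finite policy class $\Pi$, the regret is
$$R_T=\max_{\pi\in\Pi}V_T(\pi)-\mathbb E[\text{total reward of the learner}].$$
Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line, and $T$ exceeds a sufficiently large absolute constant.

### 3.2 Relationship with Existing Works

**Contextual bandits.** If $L=1$, this is a realizable contextual bandit with arbitrary contexts.

**Stochastic arrivals.** If the offers are IID, the learner faces the problem of Wei et al. (2024). They show that an optimal policy maximizes $\sum_{i\in A}\psi_*(x_{t,i})-\Gamma\,l_t(A)$ for a suitable price of time $\Gamma$. We call these *fixed-price policies*, and break ties in favor of nonempty actions.

**Remark 1.** If an adversarial sequence waits in a queue instead of arriving by the clock, linear regret is unavoidable. Let the first $T/2$ offers pay $1/2$ with latency 2, and let all later offers pay the same $y\in\{0,1\}$ with latency 1. Suppose a learner accepts $x$ of the early offers in expectation. Against the prices $0$ and $1/2$, its regret is at least $T/4-x/2$ if $y=0$ and at least $x/2$ if $y=1$. One of these is at least $T/8$.

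## 4 Regret Lower Bound

**Theorem 1.** *Let $J$ be an integer with $1\le J\le\sqrt{\log T}$, and let $L\ge 8J+4$. Let $\psi_*(x)=x$ on $[0,1]$ be known, with no noise, and let $\Pi$ consist of the fixed-price policies with prices $0$ and $1/(2L)$. For every learner there is a sequence of offers, each with at most one arm, such that*
$$R_T\ \ge\ T^{1-1/J}(\log T)^{-CJ}-2.$$

### 4.1 An Anonymous Game

Fix an integer fee $B\ge2$. The game has $N$ *lanes* and $n$ rounds. In round $t$, lane $i$ is displayed in *slot* $\phi_t(i)$. The map $\phi_1$ is the identity, and $\phi_2,\phi_3,\dots$ are independent uniform permutations of $[N]$. Each round has at most one *loser* lane. In each round the player does the following, in order.

1. It picks a slot, and loses 1 if that slot holds the loser.
2. It is told the slot of the loser, if there is one.
3. It names any one slot, and is told where the lane in that slot will be in the next round.
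4. It may pay $B$ to learn the same for all slots.

The player's *cost* is its losses plus its fees. An *instance* is a joint distribution of the loser sequence and a lane $i^*\in\{1,2\}$, independent of the permutations. It has *gap* $D$ if every player's expected cost exceeds the expected number of losses of $i^*$ by at least $D$.

**Lemma 2 (Lifting).** *If there is an instance with $N\ge2$ lanes, $n$ rounds and gap $D>0$, then there is one with $N+4$ lanes, $2Bn$ rounds and gap $cBD/(N\log B)^2$.*

The proof is in Appendix A. Each old round becomes a long phase in which the old loser is slightly worse than the other old lanes. Leaving that lane does not help, because the player may land on a still worse decoy that it cannot recognize. Stretches without losers separate the phases and make it expensive to follow several lanes from one phase to the next. The horizon grows by the factor $2B$, while the gap per round shrinks only by a factor polynomial in $N$ and $\log B$.

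### 4.2 Proof of Theorem 1

**Step 1.** Start with two lanes and one round, a uniformly random loser, and $i^*$ equal to the other lane. This instance has gap $1/2$. Set $M=4J+2$ and $B=\lfloor\frac12(T/M)^{1/J}\rfloor$, and apply Lemma 2 $J$ times. We obtain $M$ lanes, $n=(2B)^J\le T/M$ rounds, and gap
$$D\ge\tfrac12\Big(\frac{cB}{(M\log T)^2}\Big)^J\ge T(\log T)^{-CJ}.$$

**Step 2.** Round $t$ corresponds to the ticks $(t-1)M+1,\dots,tM$. For each lane $i$, tick $(t-1)M+\phi_t(i)$ offers one arm, with latency and reward
$$l=M+\phi_{t+1}(i)-\phi_t(i),\qquad x=\frac1{2M}\Big(l-\frac{\mathbf 1\{i\text{ loses round }t\}}{B+1}\Big).$$
Accepting this offer leads to the next offer of the same lane. We have $1\le l<2M\le L$, $x\in[0,1]$ and $x/l\ge1/(2L)$. As one exception, set the reward at tick 1 to zero. Ticks after $nM$ offer nothing.

The policy with price $0$ follows lane 1. The other policy declines tick 1 and follows lane 2. If $i^*$ loses $\ell^*$ rounds, then
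$$\max_{\pi\in\Pi}V_T(\pi)\ge\frac1{2M}\Big(nM-1-\frac{\ell^*}{B+1}\Big)-1.$$

**Step 3.** A learner is free at least once in every round, and it defines a player as follows. The player picks and names the slot at which the learner is first free. This reveals that offer. If the learner declines it, the player pays the fee, which reveals all offers of the round. The player can therefore simulate the learner.

In a round with a declined offer, the learner is idle for at least one tick and the player's cost is at most $B+1$. In any other round, the two hold the same lane. The learner's reward is therefore at most
$$\frac1{2M}\Big(nM+M-1-\frac{\text{cost}}{B+1}\Big).$$
The expected regret over this random sequence is at least $D/(2M(B+1))-2$. Since $B+1\le T^{1/J}$, some fixed sequence satisfies the claim. ∎

## 5 Recursive Sieve Algorithm

### 5.1 A Generic Algorithm Framework

We first design a strategy for an abstract *track game* with $N$ states. In the application, a state will be the remaining busy time of a policy. For each round $\tau$, an adversary fixes in advance a reward function $r_\tau:[N]\to[0,1]$ and a successor map $\sigma_\tau:[N]\to[N]$. A *track* is a sequence of states with $i_{\tau+1}=\sigma_\tau(i_\tau)$. In each round the player has two options:

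- *Play* any state $i$. It earns $r_\tau(i)$ and sees $r_\tau(i)$ and $\sigma_\tau(i)$.
- *Watch*. It earns nothing and sees all of $r_\tau$ and $\sigma_\tau$.

An *$(n,\Delta)$-strategy* runs for $n$ rounds and, on every instance, earns in expectation at least the reward of the best track minus $n\Delta$. Any one-round strategy is a $(1,1)$-strategy. We show how to improve a given $(n,\Delta)$-strategy with $0<\Delta\le1$. Fix an integer $K\ge4$ and set
$$\eta=1/K,\qquad w=\lceil K^2\log(N+1)\rceil,\qquad H=K^{w+1}.$$

**Losses.** Call $n$ consecutive rounds a *block*. The *loss* of a track on a block is the largest average reward of any track on that block, minus its own average reward. It lies in $[0,1]$. Running the given strategy on a block is called the *fallback*. Its expected loss is at most $\Delta$, and we charge it exactly $\Delta$. We also treat the fallback as an extra state $0$ that is its own successor. On every interval of blocks, some track then has average loss at most $\Delta$.

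**Audits.** To *follow a track with audit rate* $\kappa\le1$, do the following in each block. With probability $1-\kappa$, play along the track. With probability $\kappa$, watch the whole block, which reveals the track's loss $g$ and its next state, and then *kill* the track with probability $(1-e^{-\kappa g})/\kappa$. In either case the block is charged $g$. For state $0$, run the fallback and kill with probability $1-e^{-\kappa\Delta}$. A track with total loss $G$ thus survives with probability $e^{-\kappa G}$.

Group the blocks into *cells* of $s\ge\Delta^{-2}$ blocks each, and put $\kappa_k=\eta/(\Delta sK^{k+1})$. The procedure $\mathrm{Sieve}_k$ takes $K^k$ cells and returns either a state or the failure symbol $\bot$.

> **Algorithm 1: Sieve**
>
> $\mathrm{Sieve}_0$: Use the fallback for one cell. Return a uniform state in $\{0,\dots,N\}$.
>
> $\mathrm{Sieve}_{k+1}$:
> 1. Run $\mathrm{Sieve}_k$ to obtain a candidate. It is *alive* until it is killed; the candidate $\bot$ is never alive.
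> 2. For $(K-2)K^k$ cells, follow the candidate with audit rate $\kappa_k$. Use the fallback whenever it is not alive.
> 3. If the candidate is alive and a fair coin shows heads, continue as in line 2 for $K^k$ more cells. Return its state if it is still alive, and $\bot$ otherwise. In all other cases, run $\mathrm{Sieve}_k$ afresh and return its output.

> **Algorithm 2: Boost**
>
> Let $s_j=\lceil\Delta^{-2}\rceil H^j$. The strategy runs for $s_K$ blocks.
> 1. Draw $j\in\{0,\dots,K-1\}$, $k\in\{1,\dots,w\}$ and then $z\in\{0,\dots,K^k-1\}$ uniformly. Use cells of $s=s_j$ blocks.
> 2. In each consecutive group of $H$ cells, skip the first $z$ cells, and then run as many complete copies of $\mathrm{Sieve}_k$ as fit. Use the fallback on all skipped and leftover cells.

### 5.2 Worst-Case Regret Analysis

**Lemma 3 (Boosting).** *Algorithm 2 is an $(n',C\Delta/K)$-strategy with*
$$\log n'\le\log n+2\log(1/\Delta)+CK^4\log(N+1).$$

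The proof is in Appendix B. Appendix C iterates the lemma and transfers the result to the bandit problem. To state the outcome, let $d_T$ be the eluder dimension of $\mathcal F$ at scale $T^{-1/16}$ (Russo & Van Roy, 2013). Let $\beta_T=\log(T\mathcal N_T)$, where $\mathcal N_T$ is the $1/T$-covering number of $\mathcal F$ in the sup-norm.

**Theorem 4.** *Suppose Assumptions 1 and 2 hold and $L\le\exp((\log T)^{1/3})$. There is a learner that, on every sequence of offers, satisfies*
$$R_T\le T\exp\Big(-c\sqrt{\log T\log\log T}\Big)+CT^{7/8}\Big(\sqrt{|\Pi|\log|\Pi|}+d_T\beta_T\Big).$$

Taking $J=\lfloor\sqrt{\log T/\log\log T}\rfloor$ in Theorem 1 gives the matching lower bound.

**Corollary 5.** *Let $\sqrt{\log T}\le L\le\exp((\log T)^{1/3})$. Over all problems with $|\Pi|\le T^{1/10}$ and $d_T\beta_T\le T^{1/10}$, the minimax regret is*
$$T\exp\Big(-\Theta\big(\sqrt{\log T\log\log T}\big)\Big).$$

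**Remark 2.** The two recursions have the same shape. To reach average regret $\varepsilon$, each stage multiplies the horizon by a power of $1/\varepsilon$ and divides the average regret by a power of $\log(1/\varepsilon)$. This gives $\log T\asymp\log^2(1/\varepsilon)/\log\log(1/\varepsilon)$.

## 6 Conclusion

In latency-aware contextual bandits, dropping the IID assumption changes the regret from $\tilde O(\sqrt T)$ to $T\exp(-\Theta(\sqrt{\log T\log\log T}))$. The difficulty comes from losing track of other policies' schedules, and it persists when the rewards are known. Our result is asymptotic, and we have not optimized the constants. For fixed $L$ the rate remains open: it lies between $T^{1-O(1/L)}$ and the bound of Theorem 4.

## Appendix A: Lifting the Anonymous Game

*Proof of Lemma 2.*

**Step 1: The new instance.** Keep the $N$ old lanes and $i^*$. Add three *decoys* and one *sink*, and let $M=N+4$. Put
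$$m=\lceil\log_2B\rceil+1,\qquad\delta=m^{-2},\qquad\theta=\frac1{8M},$$
$$p(z)=\frac{1}{M(1+e^{-z})},\qquad\gamma(z)=p(z+\delta)-p(z).$$
For each dyadic subinterval $I$ of $[2^{m-1}]$, draw an independent $\xi_I$ with density $\frac m2e^{-m|\xi|}$. Let $Z_t=\sum_{I\ni t}\xi_I$. This sum has $m$ terms, so $\mathbb E|Z_t|\le1$.

An *active phase* with a *marked* old lane has $B$ rounds and uses a fresh copy of $\xi$. The unmarked old lanes are called *good*. Given $\xi$, each round $t$ has exactly one loser, drawn independently with the following probabilities.

| Lane | Probability of losing |
|---|---|
| each good lane | $p(Z_t)$ |
| the marked lane | $p(Z_t)+\theta\gamma(Z_t)$ |
| each decoy | $p(Z_t)+\gamma(Z_t)$ |
| the sink | the remainder |

The entries in the first three rows are at most $1/M$. Hence the sink loses with probability at least $1/M\ge p(Z_t)+\gamma(Z_t)$. Define
$$\Lambda=\sum_{t=1}^B\mathbb E\,p(Z_t),\qquad a=\theta\sum_{t=1}^B\mathbb E\,\gamma(Z_t).$$
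A good lane has $\Lambda$ expected losses, and the marked lane has $\Lambda+a$. Since $\mathbb P(|Z_t|\le2)\ge1/2$,
$$cB/(N\log B)^2\le a\le B.\tag{1}$$

Replace each old round by $B$ *neutral* rounds, which have no loser, followed by an active phase that marks the old loser. An old round without a loser is replaced by $2B$ rounds without one.

**Step 2: The marked lane cannot be escaped.** Let $I_t$ be the lane named just before active round $t$. We call it the *tracked* lane. Count toward the phase its losses and the fees paid just before each of its rounds. We claim that, conditionally on the past, the marked lane and $I_1$, every player satisfies
$$\mathbb E[\text{cost of the phase}]\ge\Lambda+a\,\mathbf 1\{I_1\text{ is not good}\}.\tag{2}$$

A single fee is at least the total possible loss in the phase. So a player that is about to pay can instead continue arbitrarily without paying, at no greater cost in this phase. We may therefore assume that no fee is paid. Every lane loses with probability at least $p(Z_t)$, which proves (2) when $I_1$ is good. Suppose now that it is not.

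In each round, the untracked lanes are arranged uniformly in the untracked slots. The player's observations can thus be generated from private randomness and the bits $b_t=\mathbf 1\{I_t\text{ loses round }t\}$. Naming a slot is one of three moves:

- keep the tracked lane;
- move to the loser, when it is a different lane;
- move to a uniform lane that is neither the tracked lane nor the loser.

Fix $t$, and let $\chi$ be the indicator that the player picks the tracked slot in round $t$. We show that for each good lane $j$,
$$\mathbb E\big[\chi\,\gamma(Z_t)\mathbf 1\{I_t=j\}\big]\le e^2\,\mathbb E\big[\chi\,\gamma(Z_t)\mathbf 1\{I_t\text{ is a decoy}\}\big].\tag{3}$$

Fix the private randomness and bits $b_1,\dots,b_{t-1}$ for which $\chi=1$. These determine the type of every move. If all moves are "keep", then $I_t\ne j$. Otherwise let $s<t$ be the last round with a different move. Fix also $I_1,\dots,I_s$, the losers before round $s$, and, if the move is of the third type, the loser of round $s$. Call all this data a *record*. Since there are three decoys, we can choose a decoy $d$ that differs from $I_s$ and from any recorded loser of round $s$.

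Let $F_i(\xi)$ be the probability, given $\xi$, of the record together with $I_{s+1}=i$. For $i\in\{j,d\}$,
$$F_i(\xi)=h_i(Z_1,\dots,Z_s)\prod_{u=s+1}^{t-1}p(Z_u+\delta_i)^{b_u}\big(1-p(Z_u+\delta_i)\big)^{1-b_u},$$
where $\delta_j=0$ and $\delta_d=\delta$. Moreover $h_j\le h_d$. For a move of the second type, this holds because a decoy is more likely to lose than a good lane. For a move of the third type, it holds because $d$ is eligible and the choice is uniform.

The suffix $\{s+1,\dots,2^{m-1}\}$ is a disjoint union of at most $m$ dyadic intervals. Subtract $\delta$ from their variables to obtain $\xi'$. This lowers $Z_u$ by $\delta$ for $u>s$ and leaves earlier values unchanged, so $F_j(\xi)\le F_d(\xi')$. The shift changes the density of $\xi$ by a factor of at most $e^{m^2\delta}=e$. Also, $|(\log p')'|\le1$ implies $\gamma(z)\le e\,\gamma(z-\delta)$. A change of variables gives
$$\mathbb E[\gamma(Z_t)F_j(\xi)]\le e^2\,\mathbb E[\gamma(Z_t)F_d(\xi)].$$
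Distinct records are disjoint events. Summing over them and averaging over the private randomness proves (3).

Now consider the player's expected loss in round $t$ in excess of $p(Z_t)$. Since $\theta(1+e^2N)\le1$, summing (3) over the good lanes gives
$$\mathbb E\big[\chi\gamma(Z_t)\mathbf 1\{I_t\text{ is a decoy}\}\big]\ge\theta\,\mathbb E\big[\chi\gamma(Z_t)\mathbf 1\{I_t\text{ is good or a decoy}\}\big].$$
The marked lane and the sink each have excess at least $\theta\gamma(Z_t)$. So the event $\chi=1$ contributes at least $\theta\,\mathbb E[\chi\gamma(Z_t)]$. If $\chi=0$, the player picks a uniform untracked lane, and its excess is at least $\gamma(Z_t)/M\ge\theta\gamma(Z_t)$. Summing over $t$ proves (2).

**Step 3: Simulation.** Given a player $P'$ for the new instance, we construct a player $P$ for the old one. During old round $\tau$, $P$ refers to the old lanes by their slots in that round, and it manages the four added lanes itself. For each new round after the first, it draws a fresh uniform assignment of these names to the $M$ slots.

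When $P'$ names the lane $I_1$ at the end of the $B$ neutral rounds, $P$ picks the corresponding old slot. If $I_1$ is an added lane, $P$ picks any slot. It then learns the slot of the old loser, so it can simulate the next $B$ rounds by itself.

Next, $P$ must change to the names of old round $\tau+1$. It does so during the $B$ transitions that lead into the next $B$ neutral rounds. At each of them, $P'$ names a slot and $P$ reports a uniform next slot for that lane. There are two cases.

- *$P'$ pays the fee.* Then $P$ completes the new assignment uniformly, using its current names, and reveals all next slots. If this happens at all $B$ transitions, $P$ pays its own fee and translates all names.
- *$P'$ declines to pay, for the first time in these transitions.* Then $P$ names the corresponding slot in the old game, or any slot if $P'$ named an added lane. It now knows the new name of the lane that $P'$ is tracking. It completes the assignment uniformly using the new names, and it uses those names from then on.

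In both cases the assignment of actual lanes to slots is a fresh uniform permutation. The simulation therefore has exactly the law of the new game.

We compare costs. Whenever $P$ pays $B$, the player $P'$ pays $B^2\ge aB$ in fees that are not counted in (2). In an old round with a loser, (2) shows that the expected cost of $P'$ in the phase is at least $\Lambda$ plus $a$ times the loss of $P$. The expected loss of $i^*$ in that phase is exactly $\Lambda$ plus $a$ times its old loss. In an old round without a loser, nobody loses. The terms $\Lambda$ cancel, so the new instance has gap $aD$. Inequality (1) completes the proof. ∎

## Appendix B: Analysis of the Sieve

*Proof of Lemma 3.* All audit rates satisfy $\kappa_k\le\eta\Delta$. A watched block loses at most 1, so the true expected loss per block exceeds the charged loss by at most $\eta\Delta$. It suffices to bound the charged loss.

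In a block with loss $g\le1$ we have $g\le e^\kappa(1-e^{-\kappa g})/\kappa$. Summing over the blocks in which a candidate is followed gives
$$\mathbb E[\text{loss charged while following}]\le\frac{e^\kappa}{\kappa}\,\mathbb P(\text{it is killed in those blocks}).\tag{4}$$

**Step 1: One group of cells.** Fix the cell size $s$ and a group of $H$ cells. For each cell, take the smallest average loss of any track on it, and let $\bar e$ be the mean of these minima. Let $\bar g$ be the smallest average loss of a track on the whole group, and call a minimizer the *reference*. State $0$ is allowed in both minima, so $0\le\bar e\le\bar g\le\Delta$. Put $\rho=(\bar g-\bar e)/\Delta$.

For the analysis only, repeat the group periodically, and at each seam send all states to the reference's initial state. The reference is then a periodic track, and $\mathrm{Sieve}_k$ is defined from every starting cell $t\in\mathbb Z_H$. For a function of $t$, a bar denotes its average over $\mathbb Z_H$.

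For $\mathrm{Sieve}_k$ started at $t$, let $\mu_k(t)$ be the probability that it returns the reference's state, and let $q_k(t)$ be the probability that it returns $\bot$. For $\mathrm{Sieve}_{k+1}$ started at $t$, define:

- $f_k(t)$, the probability that the candidate is not alive after line 2;
- $a_k(t)$, equal to $\kappa_ks$ times the sum of the cell minima over line 2;
- $G_k(t)$, equal to $\kappa_k$ times the reference's total loss over lines 2 and 3.

The choice of $\kappa_k$ gives
$$0\le a_k\le\eta,\qquad \eta\bar e/\Delta-2\eta^2\le\bar a_k\le\eta\bar e/\Delta,\qquad\bar G_k\le\eta\bar g/\Delta.\tag{5}$$
Every track survives line 2 with probability at most $e^{-a_k}$, so $1-f_k\le(1-q_k)e^{-a_k}$. Hence
$$x_k:=f_k-(1-e^{-a_k})\ge q_k/2\ge0.\tag{6}$$

**Step 2: The potential.** The reference is returned if it is the first candidate, survives, and gets heads. It is also returned if the second call is made and returns it. The second call starts at $t'=t+(K-1)K^k$ and is made with probability $(1+f_k)/2$. By the AM–GM inequality,
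$$\mu_{k+1}(t)\ge\tfrac12e^{-G_k}\mu_k(t)+\tfrac12(1+f_k)\mu_k(t')\ge\sqrt{e^{-G_k}(1+f_k)\,\mu_k(t)\,\mu_k(t')}.$$
Take logarithms, average over $t$, and sum over $k$. Since $\mu_0=1/(N+1)$ and $\mu_{w+1}\le1$,
$$\sum_{k=0}^{w}\Big(\overline{\log(1+f_k)}-\bar G_k\Big)\le2\log(N+1)\le2w\eta^2.$$
The function $\log(1+f)$ has derivative at least $1/2$ on $[0,1]$, so
$$\log(1+f_k)\ge\log(2-e^{-a_k})+x_k/2\ge a_k-a_k^2+x_k/2.$$
By (5), the $k$-th summand is at least $\bar x_k/2-\eta\rho-3\eta^2$. Therefore
$$\sum_{k=0}^w\bar x_k\le16\,w\eta(\rho+\eta).\tag{7}$$

**Step 3: The loss of the sieve.** Let $\Delta\lambda_k$ be the expected charged loss per block of $\mathrm{Sieve}_k$, averaged over starting cells. Then $\lambda_0=1$. The contributions to $\lambda_{k+1}$ are bounded as follows.

- The two recursive calls contribute at most $2\eta\lambda_k$.
- In line 2, the candidate contributes at most $(1+2\eta)\bar f_k/\eta$ by (4), and the fallback contributes at most $\bar f_k$.
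- If the candidate is kept in line 3 and then killed, the output is $\bot$. By (4) and (6), keeping it contributes at most $2\bar q_{k+1}/\eta\le4\bar x_{k+1}/\eta$. The fallback after such a kill contributes at most $\eta$.

Since $\bar f_k\le\bar a_k+\bar x_k\le\eta\bar e/\Delta+\bar x_k$, we obtain
$$\lambda_{k+1}\le2\eta\lambda_k+\bar e/\Delta+4\eta+4(\bar x_k+\bar x_{k+1})/\eta.$$
Average over $k=0,\dots,w-1$ and use (7), together with $\eta\le1/4$ and $\bar e\le\Delta$. This gives
$$\frac1w\sum_{k=1}^w\lambda_k\le\bar e/\Delta+C(\rho+\eta).$$

Tiling $\mathbb Z_H$ by copies of $\mathrm{Sieve}_k$ from a uniform offset $z$ has expected charged loss $\Delta\lambda_k$ per block. Algorithm 2 does exactly this, except that it uses the fallback in place of the copy, if any, that crosses the seam. The replacement adds at most $\Delta K^k/H\le\eta\Delta$. So on this group, the expected charged loss per block is at most
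$$\bar e+C(\bar g-\bar e)+C\eta\Delta.\tag{8}$$

**Step 4: The random cell size.** Split the $s_K$ blocks into consecutive intervals of $s_j$ blocks. Let $E_j$ be the mean, over these intervals, of the smallest average loss of a track. A track on a long interval restricts to a track on each subinterval, so
$$0\le E_0\le\dots\le E_K\le\Delta.$$
Average (8) over the groups and over $j$. The expected charged loss per block is at most
$$\frac1K\sum_{j=0}^{K-1}\big(E_j+C(E_{j+1}-E_j)\big)+C\eta\Delta\le E_K+C\Delta/K.$$
Every track of the original game has average loss at least $E_K$, which proves the regret bound. The bound on the length follows from $n'=n\lceil\Delta^{-2}\rceil K^{K(w+1)}$. ∎

## Appendix C: Regret Analysis for the Bandit Problem

We use three published results.

**Exp3** (Auer et al., 2002). With $k$ actions, $b$ rounds, bandit feedback and rewards in $[0,1]$ fixed in advance, Exp3 has expected regret at most $3\sqrt{bk\log k}$.

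**Confidence sets** (Russo & Van Roy, 2013, Proposition 2). Suppose that at most $T$ samples $(x_i,y_i)$ are collected adaptively. Let $\hat\psi_j\in\mathcal F$ be a least-squares fit to the first $j-1$ of them, and let
$$\mathcal F_j=\Big\{\psi\in\mathcal F:\sum_{i<j}\big(\psi(x_i)-\hat\psi_j(x_i)\big)^2\le C_1\beta_T\Big\}.$$
For a suitable absolute constant $C_1$, all the sets $\mathcal F_j$ contain $\psi_*$ with probability at least $1-2/T$.

**Widths** (Russo & Van Roy, 2013, Proposition 3). The width of $\mathcal F_j$ at $x$ is $\sup_{\psi,\psi'\in\mathcal F_j}(\psi(x)-\psi'(x))$. With $\alpha=T^{-1/16}$, the width of $\mathcal F_j$ at $x_j$ exceeds $\alpha$ for at most $(4C_1\beta_T/\alpha^2+1)d_T$ indices $j$.

*Proof of Theorem 4.*

**Step 1: Iterating the boost.** Take
$$N=L,\qquad K=\lceil(\log T)^{1/24}\rceil,\qquad J=\lfloor\sqrt{\log T/\log\log T}\rfloor.$$
For large $T$, the factor $C/K$ in Lemma 3 is at most $K^{-1/2}$. Also $K^4\log(N+1)\le C\sqrt{\log T}$. Start from a $(1,1)$-strategy and apply the lemma $J$ times. This gives an $(n,\Delta)$-strategy with
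$$\Delta=K^{-J/2}\le\exp\big(-c\sqrt{\log T\log\log T}\big),$$
$$\log n\le J^2\log K+CJ\sqrt{\log T}\le\tfrac18\log T.$$
Let $b=\lfloor T^{1/4}\rfloor$. Repeating this strategy for $b$ rounds gives average regret at most $\Delta+n/b$.

**Step 2: One policy, known rewards.** Divide time into rounds of $b\ge L$ ticks, and fix $\pi\in\Pi$. The states are the offsets $d\in\{0,\dots,L-1\}$, relabeled as $[N]$ in the track game. For a round $\tau$ that starts at tick $t_0$, run $\pi$ from tick $t_0+d$ until it is first free at a tick $t_0+b+d'$ with $d'\ge0$. Set $\sigma_\tau(d)=d'$. Let $b\,r_\tau(d)$ be the mean reward of this run without its last action. By Assumption 1, $d'<L$ and $r_\tau(d)\in[0,1]$.

The learner can implement both options of the track game. To watch, it declines every offer in the round. To play $d$, it declines $d$ offers and then follows $\pi$. When it sees the offer at which $\pi$ would take its last action, it records that action's latency and declines for the rest of the round. In both cases it is free at the start of the next round.

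The run of $\pi$ from tick 1 defines a track. Its reward in each round exceeds $b\,r_\tau$ by at most $L$.

**Step 3: All policies, known rewards.** Call $b$ rounds a *segment* and $b$ segments an *episode*. In each episode, start Exp3 afresh, and use it to choose a policy for each segment. During the segment, run the strategy of Step 1 on that policy's track game.

If the strategy's random seeds are drawn in advance for every segment and policy, then the segment rewards are fixed in advance, and the Exp3 bound applies. In each episode, the expected regret per tick against any $\pi\in\Pi$ is therefore at most
$$\varepsilon=\Delta+\frac{n+L}{b}+3\sqrt{\frac{|\Pi|\log|\Pi|}{b}}.$$

**Step 4: Unknown rewards.** Ignore arms that belong to no action. Maintain a list of samples, initially empty, with its current fit $\hat\psi$ and confidence set. Call a feature *uncertain* if the width there exceeds $\alpha$. In each episode, run Step 3 with the rewards predicted by $\hat\psi$. On seeing an offer with an uncertain arm, play an action containing that arm and add that one sample to the list. Then decline all offers for the rest of this episode and for the whole next one. By the width bound, there are at most $CT^{1/8}d_T\beta_T$ such interruptions.

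Consider an episode that is started while $\psi_*$ is in the confidence set, and condition on the past. Let $\tilde\psi$ equal $\psi_*$ at uncertain features and $\hat\psi$ elsewhere. This is a fixed $[0,1]$-valued function with $\|\tilde\psi-\psi_*\|_\infty\le\alpha$. Since $|A|\le l_t(A)$, running Step 3 with $\tilde\psi$ has true regret at most $\varepsilon+C\alpha$ per tick. The actual run coincides with that run unless it is interrupted.

Each interruption costs at most $Cb^3$, and so does the final incomplete episode. Failure of the confidence sets costs at most $C$ in expectation. Altogether,
$$R_T\le T(\varepsilon+C\alpha)+CT^{3/4}\big(1+T^{1/8}d_T\beta_T\big).$$
The terms $T(n+L)/b$, $T\alpha$ and $T^{3/4}$ are $O(T^{15/16})$. They are absorbed into the first term of the theorem by decreasing $c$. ∎
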